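# A short proof of the DiffEdit bounds, in sharp form

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion-based editors encode an image at an intermediate noise level and decode it under a text query. Couairon et al. (2022) bound the distance between input and output for two encoders, those of SDEdit and DiffEdit. We prove the DiffEdit estimate in two lines, using a hyperbolic time variable, the triangle inequality and the product rule. The proposition is false as printed: its first bound needs a normalization of the noise, and its second contains a spurious denominator. We prove the corrected statement and show that one more line gives the exact worst-case distance for DiffEdit. The printed DiffEdit bound therefore follows for every choice of constants for which it is true, including the constants reported in the original paper at all noise levels.

## 1 Introduction

A text-guided editor receives a picture and a request, say to turn a horse into a zebra, and should alter as little else as it can. Diffusion-based editors move the picture $x_0$ to a noise level $r$, then apply a decoder $D_r(\cdot,Q)$ conditioned on the request $Q$. SDEdit (Meng et al., 2021) reaches that level by a map $G_r$ that adds Gaussian noise $\epsilon$. DiffEdit (Couairon et al., 2022) reaches it by a map $E_r$ that runs the unconditional sampler in reverse.

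Proposition 1 of Couairon et al. compares the two. It involves a bound $C$ on the noise estimator, a Lipschitz constant $K_1$, a mean gap $K_2$ between the conditional and unconditional estimators, and the noise-to-signal ratio $\tau$. It asserts that

$$
\mathbb E\|x_0-D_r(G_r(x_0,\epsilon),Q)\|\le (C+1)\tau, \tag{1}
$$

$$
\mathbb E\|x_0-D_r(E_r(x_0),Q)\|\le P:=\frac{K_2\tau}{\sqrt{\tau^2+1}}\Big(\tau+\sqrt{\tau^2+1}\Big)^{K_1}. \tag{2}
$$

Their proof of (2) derives a differential inequality with a variable coefficient and turns it into an integral inequality. It then applies the integral form of Grönwall's lemma, evaluates the resulting exponent, and undoes a rescaling.

That last step is incorrect. It divides by $\sqrt{\tau^2+1}$, although the scale factor at time zero is $1$. In dimension one, let the unconditional estimator be $0$ and the conditional one be $1$, so that $C=K_2=1$ and $K_1=0$. The edit distance is then $\tau$, which exceeds $P$ for every $\tau>0$. Bound (1) also tacitly uses $\mathbb E\|\epsilon\|\le1$. **The printed proposition is thus false in general, and what we prove is its correction.**

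Our proof writes the noise-to-signal ratio as $\sinh a$. In the time $a$, the coefficient of the differential inequality is the constant $K_1$, and a single integration finishes the argument. There is no integral inequality, no auxiliary lemma and no exponent to evaluate. The argument also loses nothing: an explicit estimator attains equality, so we recover every valid case of (2).

## 2 Related work

**Distance bounds for diffusion editing.** The closest work is Couairon et al. (2022), cited throughout in its October 2022 arXiv version. We keep their rescaled distance and their splitting of the error into a gap term and a Lipschitz term. Just before its faulty step, their proof reaches the weaker of the two estimates in (6) below. Their proof of the SDEdit bound, adapted from Meng et al. (2021), is already a single integration, and we only supply the correct constant.

For discrete samplers, Wu and De la Torre (2022) propagate a Lipschitz constant and a gap through a recursion, and Hu et al. (2026) unroll a similar one. Zhan et al. (2026) bound the discretization error of inversion, which we do not consider. We know of no earlier correction of (2).

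**Stability of differential equations.** Integrating factors are the classical device behind the inequalities of Gronwall (1919) and Bellman (1943). After our change of time, the computation is the textbook comparison of two differential equations; see Howard's notes, Theorem 2.1. We claim no novelty for this device, and we carry it out in full. Benton et al. (2023) compare generative flows through the Alekseev–Gröbner formula, which involves derivatives of the flow. Reparametrizing diffusion time is standard (Karras et al., 2022), and our substitution is suggested by the integral $\int ds/\sqrt{1+s^2}$ in the original proof.

## 3 Framework

We first put the sampling equation in hyperbolic time. The editing paths and the statements follow.

### 3.1 Background: DDIM in hyperbolic time

Let $\alpha_t$ be a continuous, strictly decreasing noise schedule with $\alpha_0=1$, and let $\epsilon_\theta$ be the noise estimator. The DDIM equation (Song et al., 2020) is

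$$
d\big(z/\sqrt{\alpha}\big)=\epsilon_\theta(z,Q,t)\,d\sigma,\qquad \sigma=\sqrt{1/\alpha-1}.
$$

Put $\sigma=\sinh a$, so that $1/\sqrt\alpha=\cosh a$, and index time by $a$ from now on. The equation becomes

$$
(\cosh a\; z_a)'=\cosh a\;\epsilon_\theta(z_a,Q,a). \tag{3}
$$

The same factor $\cosh a$ appears on both sides, which is why the coefficient will be constant.

Fix an encoding ratio $r$ with $\alpha_r>0$, and set $\tau=\sqrt{1/\alpha_r-1}$. (Pure noise enters the original statement only as the limit $\tau\to\infty$.) The ratio $r$ corresponds to the time $A$ given by

$$
\sinh A=\tau,\qquad \cosh A=\sqrt{\tau^2+1},\qquad e^A=\tau+\sqrt{\tau^2+1}. \tag{4}
$$

In this notation, $P=K_2e^{K_1A}\tanh A$.

As in the original proof, the encoder and decoder follow exact solutions of (3). Their definition presupposes that these solutions exist, are absolutely continuous in $a$, and depend measurably on the data.

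### 3.2 The editing paths

Let $\|\cdot\|$ be any norm on $\mathbb R^d$, and draw an image and a query $(x_0,Q)$ from a distribution $p_D$. The mask of DiffEdit plays no part in the original proposition.

**Step 1: Encoding.** Solve (3) forward from $x_0$ with the empty query $\emptyset$. This gives the encoding path $x_a$, and $E_r(x_0)=x_A$. SDEdit uses instead $G_r(x_0,\epsilon)=(x_0+\tau\epsilon)/\cosh A$, with $\epsilon\sim\mathcal N(0,I)$.

**Step 2: Decoding.** Solve (3) backward with the query $Q$, starting from the encoded point $y_A$. This gives the decoding path $y_a$, and $D_r(y_A,Q)=y_0$.

**Step 3: Measuring the gap.** Let $\Delta(z,a)=\|\epsilon_\theta(z,Q,a)-\epsilon_\theta(z,\emptyset,a)\|$. We use the following hypotheses, in which $y_A=x_A$ and $a$ ranges over $[0,A]$.

- **(H1)** $\|\epsilon_\theta(z,Q,a)\|\le C$ for all $z$, all $a$ and all editing queries $Q$.
- **(H2)** $\mathbb E\kappa\le K_2$, where either
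  - (i) each $\epsilon_\theta(\cdot,Q,a)$ is $K_1$-Lipschitz and $\kappa=\sup_a\Delta(x_a,a)$, or
  - (ii) each $\epsilon_\theta(\cdot,\emptyset,a)$ is $K_1$-Lipschitz and $\kappa=\sup_a\max\{\Delta(x_a,a),\Delta(y_a,a)\}$.

There are two cases because Couairon et al. state their hypothesis in two ways. Case (i) covers the version in their appendix. Their main text makes the unconditional estimator Lipschitz and does not say at which point the gap is evaluated. Case (ii) covers that version when the gap is taken over all points, or just over the two paths. Section 4.3 examines the remaining combination of their two statements.

### 3.3 Theoretical analysis

**Proposition 1.** *Let $m=\mathbb E\|\epsilon\|$. Under (H1),*

$$
\mathbb E\|x_0-D_r(G_r(x_0,\epsilon),Q)\|\le(C+m)\tau. \tag{5}
$$

*Under (H2),*

$$
\mathbb E\|x_0-D_r(E_r(x_0),Q)\|\le K_2\int_0^A e^{K_1a}\cosh a\,da\le K_2\tau\Big(\tau+\sqrt{\tau^2+1}\Big)^{K_1}. \tag{6}
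$$

The proof is in Appendices A.1 and A.2. For the root-mean-square norm $\|\cdot\|_2/\sqrt d$, we have $m\le(\mathbb E\|\epsilon\|^2)^{1/2}=1$, so (5) gives (1). For the unnormalized Euclidean norm, $m\le\sqrt d$.

To show that the correction of (2) gives up nothing, we also use (H1) on an initial interval $[0,b]$. Define

$$
B(b)=(2C+K_2)\sinh b+K_2\int_b^A e^{K_1(a-b)}\cosh a\,da,\qquad B_*=\min_{0\le b\le A}B(b). \tag{7}
$$

Thus $B(0)$ is the middle term of (6), and $B(A)=(2C+K_2)\tau$.

**Proposition 2.** *Under (H1) and (H2),*

$$
\mathbb E\|x_0-D_r(E_r(x_0),Q)\|\le B_*.
$$

*For all $C,K_1,K_2\ge0$, in every dimension and norm, there are an estimator and a data distribution that satisfy (H1) and both cases of (H2), and attain equality at every $\tau$.*

The proof is in Appendix A.3. It follows that these hypotheses imply (2) for given $(C,K_1,K_2,\tau)$ **if and only if** $B_*\le P$.

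## 4 Examples

We now apply this criterion to the printed statement, and then test the role of the hypotheses.

### 4.1 Where the printed bound holds

**Moderate noise.** Bound (2) holds whenever $\tau\le 2K_1/3$. For $a\le A$, write $s=\sinh a$ and $c=\cosh a$. Since $1-1/c\le c-1\le s^2/2$, we have $K_1s\ge\frac32s^2\ge c^2-1/c$. Hence

$$
(e^{K_1a}\tanh a)'=e^{K_1a}\,\frac{K_1s+1/c}{c}\ge e^{K_1a}\cosh a,
$$

and integration gives $B(0)\le P$.

**The reported constants.** Couairon et al. estimate $C=1$, $K_1=3$ and $K_2=0.02$. For these values, (2) holds at every $\tau$. With $q=e^A\ge1$,

$$
B(0)=K_2\,\frac{(q^2-1)(q^2+3)}8,\qquad P=K_2\,\frac{q^3(q^2-1)}{q^2+1}.
$$

So $B(0)\le P$ whenever $q+4/q+3/q^3\le8$. This convex function equals $8$ at $q=1$ and is below $7.95$ at $q=7.4$, which settles $1\le q\le7.4$. For $q\ge7.4$,

$$
\frac P\tau=\frac{0.04\,q^4}{q^2+1}\ge0.04\,(q^2-1)>2.02=\frac{B(A)}\tau .
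$$

### 4.2 Where the printed bounds fail

**The denominator in (2).** Integrating $(e^{K_1a}\sinh a)'\le(K_1+1)e^{K_1a}\cosh a$ gives

$$
B(0)\ge\frac{\sqrt{\tau^2+1}}{K_1+1}\,P .
$$

Moreover,

$$
B'(b)=2C\cosh b-K_1K_2\int_b^Ae^{K_1(a-b)}\cosh a\,da\ge 2C-K_1B(0),
$$

so $B_*=B(0)$ once $2C\ge K_1B(0)$. For every $K_1\ge 0$ and $K_2>0$, bound (2) therefore fails when $\sqrt{\tau^2+1}>K_1+1$ and $C$ is large enough. No universal constant factor repairs it.

**The constant in (1).** Take $\epsilon_\theta=0$ and $C=0$. SDEdit returns $x_0+\tau\epsilon$, at mean distance $m\tau$ from the input. For the unnormalized Euclidean norm in dimension $d\ge2$, we have $m\ge\sqrt{\pi/2}>1$, so (1) fails.

### 4.3 Ablation of the hypotheses

One might pair the unconditional Lipschitz assumption of (ii) with a gap measured only on the encoding path, as in (i). The bound $B(A)=(2C+K_2)\tau$ survives, because its proof uses no Lipschitz condition. For $K_2>0$, nothing better is true.

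To see this, take the example (12) of Appendix A.3. Replace $K_1$ by a large $L$ in the conditional estimator, and replace the unconditional estimator by the constant $C+K_2$. The encoding path is unchanged and the gap along it is $K_2$. The edit distance is $B_*$ computed with $L$ in place of $K_1$.

For fixed $0<\eta<A$, as $L\to\infty$, $B(b)$ tends to infinity uniformly on $[0,A-\eta]$. On the rest of $[0,A]$ it is at least $(2C+K_2)\sinh(A-\eta)$. The distance therefore tends to $(2C+K_2)\tau$. Under this pairing, a small gap does not force a small edit.

## 5 Conclusion

In hyperbolic time, the DiffEdit estimate takes one triangle inequality and one integration. The same computation gives the exact worst case, and so determines when the printed bound is valid. Although that bound fails in general, it holds at the constants for which Couairon et al. compare DiffEdit with SDEdit.

## 6 Reproducibility statement

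Every calculation here can be checked by hand. The empirical constants in Section 4.1 are quoted from Couairon et al. and were not measured again.

## References

R. Bellman. The stability of solutions of linear differential equations. *Duke Mathematical Journal*, 10:643–647, 1943.

J. Benton, G. Deligiannidis and A. Doucet. Error bounds for flow matching methods. arXiv:2305.16860, 2023.

G. Couairon, J. Verbeek, H. Schwenk and M. Cord. DiffEdit: Diffusion-based semantic image editing with mask guidance. arXiv:2210.11427, 2022.

T. H. Gronwall. Note on the derivatives with respect to a parameter of the solutions of a system of differential equations. *Annals of Mathematics*, 20:292–296, 1919.

R. Howard. The Gronwall inequality. Lecture notes, University of South Carolina. people.math.sc.edu/howard/Notes/gronwall.pdf.

Y. Hu, L. Yi, E. Davis and F. Carter. Editing on the generative manifold: A theoretical and empirical study of general diffusion-based image editing trade-offs. arXiv:2603.29736, 2026.

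T. Karras, M. Aittala, T. Aila and S. Laine. Elucidating the design space of diffusion-based generative models. arXiv:2206.00364, 2022.

C. Meng, Y. He, Y. Song, J. Song, J. Wu, J.-Y. Zhu and S. Ermon. SDEdit: Guided image synthesis and editing with stochastic differential equations. arXiv:2108.01073, 2021.

J. Song, C. Meng and S. Ermon. Denoising diffusion implicit models. arXiv:2010.02502, 2020.

C. H. Wu and F. De la Torre. Unifying diffusion models' latent space, with applications to CycleDiffusion and guidance. arXiv:2210.05559, 2022.

Z. Zhan et al. Conditioning matters: Stabilizing inversion and attention in diffusion image editing. arXiv:2606.14125, 2026.

---

# Supplementary Material

## A Theoretical results

Sections A.1 and A.2 contain the whole proof of Proposition 1. Section A.3 establishes the exact worst case.

### A.1 Proof of the SDEdit bound

Here $\cosh A\;y_A=x_0+\tau\epsilon$, so integrating (3) gives

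$$
x_0+\tau\epsilon-y_0=\int_0^A\cosh a\;\epsilon_\theta(y_a,Q,a)\,da .
$$

By (H1), the right side has norm at most $C\tau$. Thus $\|x_0-y_0\|\le(C+\|\epsilon\|)\tau$, and taking expectations gives (5). ∎

### A.2 Proof of the DiffEdit bound

Let $w(a)=\|\cosh a\,(x_a-y_a)\|$, so that $w(A)=0$ and $w(0)$ is the edit distance. As the norm of an absolutely continuous path, $w$ is absolutely continuous, and $|w'|$ is at most the speed of that path almost everywhere. By (3) and (H2),

$$
-w'\le\cosh a\,\|\epsilon_\theta(x_a,\emptyset,a)-\epsilon_\theta(y_a,Q,a)\|\le K_1w+\kappa\cosh a . \tag{8}
$$

The second step is the triangle inequality through $\epsilon_\theta(x_a,Q,a)$ in case (i), and through $\epsilon_\theta(y_a,\emptyset,a)$ in case (ii). Therefore

$$
w(0)=-\int_0^A\big(e^{K_1a}w\big)'\,da\le\kappa\int_0^Ae^{K_1a}\cosh a\,da\le\kappa\,e^{K_1A}\sinh A . \tag{9}
$$

Taking expectations and using (4) gives (6). ∎

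In case (ii), this proof uses the gap only on the decoding path.

### A.3 Proof of Proposition 2

**Upper bound.** Fix $b\in[0,A]$. Integrating as in (9), but over $[b,A]$, gives

$$
w(b)\le\kappa\int_b^Ae^{K_1(a-b)}\cosh a\,da. \tag{10}
$$

By (H1) and $\Delta(x_a,a)\le\kappa$, the norm in (8) is also at most $2C+\kappa$. Hence

$$
w(0)-w(b)\le(2C+\kappa)\sinh b . \tag{11}
$$

Add the two inequalities, take expectations, and minimize over $b$.

**Equality.** First let $d=1$, with $x_0=0$ and a single query $Q$. Put $\xi_a=(C+K_2)\tanh a$ and

$$
\epsilon_\theta(z,Q,a)=C-\min\{2C,\;K_1|z-\xi_a|\},\qquad
\epsilon_\theta(z,\emptyset,a)=\epsilon_\theta(z,Q,a)+K_2 . \tag{12}
$$

Both functions are continuous and $K_1$-Lipschitz in $z$, so (3) has unique global solutions. The first takes values in $[-C,C]$, and the gap is $K_2$ everywhere. Substitution in (3) shows that the encoding path is $x_a=\xi_a$.

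The function $v=\cosh a\,(y_a-x_a)$ satisfies $v(A)=0$ and

$$
-v'=K_2\cosh a+\min\{2C\cosh a,\;K_1|v|\}.
$$

So $v$ is nonincreasing and nonnegative on $[0,A]$, and $v=w$. Since $K_1w-2C\cosh a$ is nonincreasing, there is $b\in[0,A]$ such that the minimum equals $2C\cosh a$ on $(0,b)$ and $K_1w$ on $(b,A)$. For this $b$, both (10) and (11) are equalities. Hence $w(0)=B(b)\ge B_*$, and the upper bound forces $w(0)=B_*$.

In a general dimension and norm, choose a unit vector $u$ and a linear form $\ell$ of norm one with $\ell(u)=1$. The estimators $z\mapsto\epsilon_\theta(\ell(z),\cdot,a)\,u$ have the same constants, and their paths are the ones above multiplied by $u$. ∎

**Remark.** If (H1) is also imposed for the empty query and $K_2\le2C$, Proposition 2 holds with $2C$ in place of $2C+K_2$ in (7). For the upper bound, the norm in (8) is now at most $2C$. For equality, use (12) with $\xi_a=C\tanh a$ and with $C-K_2/2$ in place of $C$ elsewhere, then subtract $K_2/2$ from both estimators.
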